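\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\p}[1]{\mathrm{#1}}
\newcommand{\Goal}{\mathrm{Goal}}
\newcommand{\Flat}{\mathrm{Flat}}
\newcommand{\tm}{\operatorname{time}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\dn}{{\downarrow}}
\allowdisplaybreaks

\begin{document}

\title{Round Complexity of Datalog with Equality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The small object argument evaluates a finite theory of relational Horn logic (RHL) or partial Horn logic (PHL) in rounds, each of which is a pushout.
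  We ask how many rounds it takes to derive a goal if we may choose any theory that defines a given Boolean query.
  We count rounds only, not the work done in them.

  Boundedly many rounds define exactly the symmetric Datalog queries in RHL, and exactly the Datalog queries in PHL.
  To refute an $n$-element instance of a constraint satisfaction problem with a finite template, PHL needs a number of rounds logarithmic in the least treewidth of an obstruction.
  For RHL the same holds with treedepth, up to an additive term $O(\log \log n)$.
  Directed reachability takes $\Theta(\log \log n)$ rounds in RHL, but $\Theta(\log n)$ rounds if either equations or new variables are banned from conclusions.
  For detecting directed cycles, we give a strong RHL theory that even reaches its free model in $O(\log \log n)$ rounds when only unsatisfied matches are applied.
\end{abstract}

\section{Introduction}

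A Datalog engine works in rounds.
In each round it finds all matches of the premises of its rules, and adjoins the corresponding conclusions.
For example, the rule
\[
  E(u, v) \land E(v, w) \implies E(u, w)
\]
doubles in each round the length of the paths that have been discovered, so it decides reachability in a graph with $n$ vertices in $O(\log n)$ rounds.
No Datalog program does better, because a fact derived in round $k$ depends on only $2^{O(k)}$ input facts.

\citet{semantics} studies two extensions of Datalog.
\emph{Relational Horn logic (RHL)} admits equations and new variables in conclusions, and \emph{partial Horn logic (PHL)} adds partial functions.
He shows that their evaluation is an instance of the small object argument, in which one round is one pushout.
He also reduces PHL to RHL by \emph{flattening}, and RHL to its fragment without equality by the \emph{setoid transformation}.
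As far as models are concerned, the three languages are thus interchangeable.

In this paper we ask whether they are equally fast.
The lower bound for Datalog does not apply to RHL, since a pushout closes the new equations under transitivity, however long the chains are.
Undirected reachability therefore takes a constant number of rounds.
It is less evident that equality, which is symmetric, can help with directed reachability.

To see that it does, say that a set $A$ of vertices \emph{covers} a set $A'$ if every vertex of $A'$ lies in $A$ or is an out-neighbour of a vertex in $A$.
Two sets are \emph{adjacent} if they cover each other.
The same vertices are reachable from adjacent sets, so it is sound to equate them.
The following is the reversible pebbling strategy of \citet{bennett}.

\begin{proposition}
  \label{prop:bennett}
  Let $x \in A$, and suppose that there is a walk of length at most $2^p$ from $x$ to $y$.
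  Then $A$ and $A \cup \{y\}$ are joined by a chain of adjacent sets with at most $|A| + p + 1$ elements each.
\end{proposition}
\begin{proof}
  If $p = 0$, the two sets are adjacent.
  Otherwise let $z$ be a midpoint of the walk.
  Apply the induction hypothesis to pass from $A$ to $A \cup \{z\}$, from there to $A \cup \{z, y\}$, and then, reading a chain backwards, to $A \cup \{y\}$.
\end{proof}

Sets of $O(\log n)$ vertices can be represented by terms of depth $O(\log \log n)$.
A theory can construct these terms and recognize adjacency in $O(\log \log n)$ rounds, after which a single pushout identifies $\{x\}$ with $\{x, y\}$ whenever $y$ is reachable from $x$.
We shall see that this is optimal.
The following table lists the number of rounds in which the best theory derives its goal on inputs with $n$ elements.
\begin{center}
  \begin{tabular}{l|ccc}
    & PHL & RHL & RHL without equality \\
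    \hline
    undirected reachability & $O(1)$ & $O(1)$ & $\Theta(\log n)$ \\
    directed reachability & $O(1)$ & $\Theta(\log \log n)$ & $\Theta(\log n)$ \\
    Horn unsatisfiability & $O(1)$ & $\Theta(\log n)$ & $\Omega(\log n)$
  \end{tabular}
\end{center}
The lower bounds hold for all finite theories, with arbitrary auxiliary sorts and symbols.
Hence neither flattening nor the setoid transformation can be replaced by a translation that preserves the number of rounds up to a constant factor.

Counting rounds has a long history for Datalog \citep{kanellakis} and for constraint propagation \citep{berkholz}.
A round of PHL corresponds to an iteration of equality saturation, which \citet{eqsat} formalize as rule application followed by congruence closure.
Their results, like the discussion in \citet{algorithm}, concern whether evaluation terminates.
We are not aware of earlier work that determines how many rounds a query needs in the presence of equality.

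\textbf{Outline and Contributions.}
In Section~\ref{sec:rounds}, we define the time of a theory on an input, and show that it does not depend on the variant of the small object argument.

In Section~\ref{sec:bounded}, we prove that bounded time captures Datalog in PHL, and the \emph{symmetric Datalog} of \citet{elt} in RHL (Theorem~\ref{thm:bounded}).
Two and three rounds, respectively, always suffice.
The proof uses the simulation of circuits by congruence closure \citep{kozen} and the idea of running one symmetric program inside another \citep{dalmau-larose, kazda}.
A related simulation of quotients by Datalog appears in \citet{dalmau-oprsal}.

In Section~\ref{sec:csp}, we consider constraint satisfaction problems with a finite template.
We show that time is governed by treewidth in PHL and, up to an additive $O(\log \log n)$, by treedepth in RHL (Theorems~\ref{thm:lower} and \ref{thm:upper}).
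Both upper bounds are attained by the theory of Boolean algebras.
Up to a constant factor, this theory is on every instance at least as fast as any theory whose evaluation terminates on the template (Theorem~\ref{thm:optimal}).

In Section~\ref{sec:reachability}, we establish the table above, using lower bounds of \citet{potechin} and \citet{raz-mckenzie} from monotone complexity.
We then construct a strong theory for cycle detection whose entire evaluation, on positive and negative inputs, ends after $O(\log \log n)$ rounds (Theorem~\ref{thm:termination}).

\section{Rounds of the Small Object Argument}
\label{sec:rounds}

We first recall what we need from \citet{semantics}.
All signatures and theories in this paper are finite, and logarithms are to base $2$.

An \emph{algebraic structure} for a many-sorted signature interprets predicate symbols by relations and function symbols by partial functions.
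A \emph{PHL formula} is a conjunction of atoms $r(t_1, \dots, t_q)$, $t \equiv t'$ and $t \dn$, each of which asserts in particular that its terms are defined.
A \emph{sequent} $\mathcal{S} = \mathcal{F} \implies \mathcal{G}$ holds if every interpretation of $\mathcal{F}$ extends to one of $\mathcal{F} \land \mathcal{G}$.
Interpretations of $\mathcal{F}$ in $Y$ correspond to morphisms from a finite \emph{classifying structure} $[\mathcal{F}]$ to $Y$.
The sequent thus asks for extensions along its \emph{classifying morphism} $[\mathcal{S}] : [\mathcal{F}] \to [\mathcal{F} \land \mathcal{G}]$.

RHL is PHL without function symbols, so statements about all PHL theories apply to RHL theories as well.
A theory in which every variable of a conclusion occurs in its premise is called \emph{epic}, or \emph{surjective} in the case of RHL.
An RHL theory is \emph{equality-free} if its conclusions contain no equations.
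A theory is \emph{strong} if the extensions that it demands are unique in all of its models.

The RHL theory $\Flat(T)$ is obtained from a PHL theory $T$ by replacing functions by their graphs, naming subterms by new variables, and adding the \emph{functionality axioms} $f(\bar x, y) \land f(\bar x, z) \implies y \equiv z$.
It has the same models as $T$, and it is strong if $T$ is epic.
Colimits of relational structures are computed on carriers, and their relations are the unions of the images of the given relations.
A colimit of algebraic structures is the quotient of the relational colimit by the least equivalence relation that makes all graphs functional.

\begin{definition}
  Let $T$ be a PHL theory and let $Y$ be an algebraic structure.
  A \emph{match} in $Y$ consists of a sequent $\mathcal{S} = \mathcal{F} \implies \mathcal{G}$ of $T$ and a morphism $a : [\mathcal{F}] \to Y$.
  A morphism $y : Y \to Y'$ \emph{resolves} the match if $y a$ extends along $[\mathcal{S}]$.
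  The match is \emph{satisfied} if the identity resolves it.

  A \emph{round} is a morphism $Y \to Y'$ obtained as pushout of $\coprod_{(\mathcal{S}, a) \in K} [\mathcal{S}]$ along the maps $a$, where $K$ is a family of matches that includes all unsatisfied ones.
  An \emph{evaluation} is a sequence $Y_0 \to Y_1 \to \cdots$ of rounds.
  It is \emph{lazy} if $K$ always lists exactly the unsatisfied matches, each of them once.
\end{definition}

This covers naive evaluation, where $K$ lists all matches, and semi-naive evaluation.
Every round resolves all matches in its domain.
By the small object argument, the colimit of an evaluation is a model through which every morphism from $Y_0$ to a model factors.
If $T$ is strong, then the colimit is the free model over $Y_0$.
The lazy evaluation \emph{terminates} after $k$ rounds if $Y_k$ is a model; all later rounds are then isomorphisms.

\begin{proposition}
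  \label{prop:comparison}
  Let $X_0 \to X_1 \to \cdots$ be an evaluation of $T$.
  Let $Y_0 \to Y_1 \to \cdots$ be a sequence of algebraic structures in which each morphism resolves all matches in its domain.
  Then every morphism $X_0 \to Y_0$ extends to a morphism of sequences.
\end{proposition}
\begin{proof}
  Given $X_k \to Y_k$, the composite $X_k \to Y_{k + 1}$ resolves all matches in $X_k$.
  A choice of extension for each member of $K$ induces a morphism from the pushout $X_{k + 1}$ to $Y_{k + 1}$.
\end{proof}

Fix a single-sorted relational \emph{input signature} $\sigma$ whose symbols have positive arity.
An \emph{input} is a finite non-empty $\sigma$-structure.
We consider theories whose signature contains the symbols of $\sigma$ as predicate symbols, as well as a nullary predicate symbol $\Goal$.
An input is a structure for such a signature by leaving all other carriers, relations and functions empty.

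\begin{definition}
  For an input $X$, let $\tm_T(X) \in \{1, 2, \dots, \infty\}$ be the least $k$ such that $\Goal$ holds in the stage $X_k$ of an evaluation of $T$ with $X_0 = X$.
  The theory $T$ \emph{defines} the query $Q_T = \{X \mid \tm_T(X) < \infty\}$.
  We write $\tm_T(n)$ for the maximum of $\tm_T(X)$ over the $X \in Q_T$ with at most $n$ elements.
  The theory has \emph{bounded time} if $\tm_T(n)$ is bounded.
\end{definition}

By Proposition~\ref{prop:comparison}, $\tm_T(X)$ does not depend on the evaluation.
An input lies outside $Q_T$ if and only if it maps to a model in which $\Goal$ fails.
The next proposition lets us use consequences of a theory as if they were axioms.

\begin{proposition}
  \label{prop:derived}
  Let $\mathcal{S} = \mathcal{F} \implies \mathcal{G}$ hold in all models of $T$.
  Then there is a constant $c$ such that, in every evaluation of $T$ and for every $k$, the morphism $Y_k \to Y_{k + c}$ resolves all matches of $\mathcal{S}$.
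\end{proposition}
\begin{proof}
  Let $[\mathcal{F}] = A_0 \to A_1 \to \cdots$ be an evaluation.
  Its colimit is a model, so the map from $[\mathcal{F}]$ to the colimit extends along $[\mathcal{S}]$.
  Since $[\mathcal{F}]$ and $[\mathcal{F} \land \mathcal{G}]$ are finite, already $A_0 \to A_c$ extends along $[\mathcal{S}]$ for some $c$.
  Now apply Proposition~\ref{prop:comparison} to a match $A_0 \to Y_k$ and the sequence $Y_k \to Y_{k + 1} \to \cdots$.
\end{proof}

\section{Bounded Time}
\label{sec:bounded}

In this section, we translate the first $k$ rounds of a theory into a Datalog program.
All of our lower bounds come from the size and shape of this program.

By a \emph{Datalog program} we mean a surjective equality-free RHL theory on the input sort whose premises contain no equations, and whose conclusions are single atoms with an \emph{auxiliary} symbol, i.e.\ one not in $\sigma$.
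We allow atoms $v \dn$, and assume that each premise contains $v \dn$ for all variables $v$ of the rule.
A program is \emph{symmetric} if each premise contains at most one auxiliary atom, and the program is closed under exchanging this atom with the conclusion.

\subsection{Names}
\label{subsec:names}

Let $T$ be an RHL theory and let $X$ be an input.
We define sorted sets $N_0 \subseteq N_1 \subseteq \cdots$ of \emph{names}.
The set $N_0$ is the carrier of $X$.
The set $N_{j + 1}$ contains in addition a formal term $g^j_{\mathcal{S}, y}(\bar t)$ for each sequent $\mathcal{S} = \mathcal{F} \implies \mathcal{G}$ of $T$, each variable $y$ that occurs only in $\mathcal{G}$, and each assignment $\bar t$ of names in $N_j$ to the variables of $\mathcal{F}$.
We write $\mathcal{G}^j[\bar t]$ for the result of substituting $\bar t$ and these terms into $\mathcal{G}$.

We define a partial equivalence relation $\approx_j$ on $N_j$, and a relation $r_j$ on $N_j$ for every symbol $r$.
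For $j = 0$, these are equality and the relations of $X$.
Call $(\mathcal{S}, \bar t)$ \emph{active} at $j$ if $\bar t$ satisfies the premise of $\mathcal{S}$ when $r$ is read as $r_j$, $\equiv$ as $\approx_j$, and $v \dn$ as $v \approx_j v$.
Let $D_j(u, u')$ hold if $u \approx_j u'$, or if there is an active $(\mathcal{S}, \bar t)$ such that either $u \equiv u'$ is an atom of $\mathcal{G}^j[\bar t]$, or $u = u'$ is a name occurring in $\mathcal{G}^j[\bar t]$.
Then:
\begin{enumerate}
  \item[(N1)]
    The relation $\approx_{j + 1}$ is the symmetric transitive closure of $D_j$.
  \item[(N2)]
    $r_{j + 1}(\bar u)$ holds if there is $\bar u' \approx_{j + 1} \bar u$ such that $r_j(\bar u')$ holds, or such that $r(\bar u')$ is an atom of $\mathcal{G}^j[\bar t]$ for an active $(\mathcal{S}, \bar t)$.
\end{enumerate}
Let $X_j$ be the set of classes of $\approx_j$ with the relations $r_j$.
By the description of colimits, $X_j \to X_{j + 1}$ is the round whose family of matches is indexed by the active pairs.
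Thus $\tm_T(X) \leq k$ if and only if $\Goal_k$ holds.

For a PHL theory, we apply the same definitions to the flattened sequents and add a clause for each function symbol $f$:
\begin{enumerate}
  \item[(N3)]
    If $f_{j + 1}(\bar u, v)$ and $f_{j + 1}(\bar u, v')$, then $D_j(v, v')$.
\end{enumerate}
The clauses now form a simultaneous inductive definition, which describes the pushout of algebraic structures.

A name consists of a \emph{shape}, obtained by erasing the elements of $X$ at its leaves, and the list of these elements.
The shapes do not depend on $X$.
Let $q_k$ be the number of shapes in $N_k$, let $\ell_k$ be the maximal length of the lists, and put $\mu_k = \ell_k + \log q_k$.
There is a constant $c$ with $\ell_{j + 1} \leq c \ell_j$ and $q_{j + 1} \leq q_j + c q_j^c$, so $\mu_k = 2^{O(k)}$.
For a surjective RHL theory we have $\mu_k = 1$.
After fixing the shapes of its arguments, a relation on names is a relation on $X$.

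\subsection{Networks}

The following notion is a uniform version of a monotone switching network.

\begin{definition}
  A \emph{network} with \emph{parameters} $\bar z$ consists of finitely many \emph{node symbols} with arities, among them a nullary \emph{source} and \emph{sink}, and finitely many \emph{links}.
  A link is a pair of atoms $P(\bar x), P'(\bar y)$ formed from node symbols, optionally labelled by one $\sigma$-atom or one equation.
  The variables of a link that are not parameters are \emph{local}.

  An input $X$ and values for $\bar z$ determine an undirected graph.
  Its nodes are the expressions $P(\bar a)$ with $\bar a$ in $X$, and it has an edge for each link and each assignment of its local variables that satisfies the label.
  The network \emph{accepts} if source and sink are connected.

  A network has \emph{width at most $m$} if it has at most $2^m$ node symbols, all of arity at most $m$, and at most $m$ variables in each link.
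\end{definition}

On an input with $n$ elements, the graph of such a network has at most $(2n)^m$ nodes.
A network without parameters yields a symmetric Datalog program:
Assert the source, take the sink as $\Goal$, remove equations by substitution, and write each link as two rules.

\begin{proposition}
  \label{prop:translation}
  For every PHL theory $T$ there is a constant $c$ such that the following holds for all $k \geq 1$, where $Q^k = \{X \mid \tm_T(X) \leq k\}$.
  \begin{enumerate}
    \item
      \label{itm:datalog}
      $Q^k$ is defined by a Datalog program with at most $2^{ck}$ variables per rule.
    \item
      \label{itm:network}
      If $T$ is an RHL theory, then $Q^k$ is the class accepted by a network without parameters of width at most $2^{ck}$.
      If $T$ is also surjective, then width $ck$ suffices.
    \item
      \label{itm:small}
      If $T$ is an equality-free RHL theory, then every $X \in Q^k$ has an induced substructure in $Q^k$ with at most $2^{ck}$ elements.
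  \end{enumerate}
\end{proposition}
\begin{proof}
  \ref{itm:datalog}.
  The definitions of $D_j$, $\approx_j$ and $r_j$ are Horn clauses, each of which mentions a bounded number of names.
  Take an auxiliary symbol for each of these relations up to round $k$ and each choice of shapes of its arguments.
  Every clause becomes finitely many rules with $O(\ell_k)$ variables.

  \ref{itm:network}.
  Say that a relation on $N_k$ \emph{has networks of width $m$} if, for each choice of shapes of its arguments, it is accepted by a network of width at most $m$ whose parameters are the leaves of the arguments.
  The relations for $j = 0$ have networks of bounded width.
  A syntactic condition such as $u = u'$ or $u = g^j_{\mathcal{S}, y}(\bar t)$ is, for fixed shapes, either false or a conjunction of at most $\ell_k$ equations.
  It therefore has networks of width $O(\mu_k)$.
  We claim that each of the following operations on relations of bounded arity increases the width by $O(\mu_k)$.

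  \emph{Conjunction and disjunction.}
  Connect the two networks in series or in parallel.

  \emph{Existential quantification of a name.}
  To \emph{localize} some parameters of a network, append them to the arguments of every node symbol and declare them local.
  The resulting graph is the disjoint union of the original graphs over all values of these parameters.
  Now localize the leaves of the quantified name in the network for each of its $q_k$ shapes.
  Link all the old sources to a new source, and all the old sinks to a new sink.

  \emph{Reflexive, symmetric and transitive closure of a binary relation $D$.}
  Take one new node symbol per shape, so that there is a node $H(u)$ for each name $u$.
  For each pair of shapes, localize all parameters in the network for $D(u, u')$, and link its source to $H(u)$ and its sink to $H(u')$.
  The copy for $(u, u')$ is attached only at these two nodes, and it connects them if $D(u, u')$ holds and not otherwise.
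  Finally, link a new source and a new sink to the nodes $H(-)$ of the two arguments.

  Each operation adds $O(\ell_k)$ arguments and variables, and multiplies the number of node symbols by $O(q_k^2)$.
  This proves the claim.

  Since $D_j(u, u')$ implies $D_j(u, u)$ and $D_j(u', u')$, we have $u \approx_{j + 1} u'$ if and only if $D_j(u, u)$ holds and $(u, u')$ lies in the reflexive, symmetric and transitive closure of $D_j$.
  Hence the relations for $j + 1$ arise from those for $j$ and syntactic conditions by a bounded number of operations.
  It follows that $\Goal_k$ has a network of width $O(k \mu_k)$.

  \ref{itm:small}.
  In this case $\approx_j$ relates equal names only.
  A true statement $t \approx_{j + 1} t$ or $r_{j + 1}(\bar t)$ thus follows from a bounded number of true statements of the same forms for $j$.
  By induction, it is true over an induced substructure with $2^{O(j + 1)}$ elements.
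\end{proof}

\subsection{Completeness Results}

Part~\ref{itm:small} of Proposition~\ref{prop:translation} recovers the familiar fact that equality-free theories of bounded time define only finite unions of conjunctive queries.
With equality we obtain two larger classes.

\begin{theorem}
  \label{thm:bounded}
  Let $Q$ be a class of inputs.
  \begin{enumerate}
    \item
      $Q$ is defined by a PHL theory of bounded time if and only if it is defined by a Datalog program.
      In this case it is defined by an epic PHL theory of time at most $2$.
    \item
      $Q$ is defined by an RHL theory of bounded time if and only if it is defined by a symmetric Datalog program.
      In this case it is defined by a strong RHL theory of time at most $3$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  If $T$ has bounded time, then $Q_T = Q^k$ for some $k$, and Proposition~\ref{prop:translation} provides the program.

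  Conversely, let a Datalog program be given.
  Introduce a new sort of truth values with a constant $\tau$, and for each auxiliary symbol $r$ a function symbol $\hat r$ that maps the arguments of $r$ to a truth value.
  Both theories below contain the sequent $\widehat{\Goal} \equiv \tau \implies \Goal$.
  Write each rule $\rho$ as
  \[
    \phi(\bar v) \land r_1(\bar v_1) \land \dots \land r_q(\bar v_q) \implies r_0(\bar v_0),
  \]
  where $\bar v$ lists all variables, the $r_i$ are auxiliary, and $\phi$ contains no auxiliary symbol.

  1.
  For each rule take a new function symbol $g_\rho$ and the epic sequent
  \[
    \phi(\bar v) \implies g_\rho(\bar v, \hat r_1(\bar v_1), \dots, \hat r_q(\bar v_q)) \equiv \hat r_0(\bar v_0) \; \land \; g_\rho(\bar v, \tau, \dots, \tau) \equiv \tau.
  \]
  In $X_1$ these equations hold for all tuples of $X$ that satisfy $\phi$, and $g_\rho$ is a partial function.
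  By induction on derivations, $\hat r(\bar a) = \tau$ in $X_1$ for every fact $r(\bar a)$ that the program derives.
  If the program accepts $X$, then $\Goal$ therefore holds in $X_2$.

  If it does not, take $\{0, 1\}$ as set of truth values, let $\tau = 1$, and let $\hat r$ be the characteristic function of the derivable facts.
  Let $g_\rho(\bar a, \bar b) = \hat r_0(\bar a_0)$ if $\bar b = (\hat r_1(\bar a_1), \dots, \hat r_q(\bar a_q))$, and let $g_\rho(\bar a, \bar b) = 1$ otherwise.
  Because the derivable facts are closed under $\rho$, this expands $X$ to a model in which $\Goal$ fails.

  2.
  Now $q \leq 1$.
  Take the sequents asserting that $\tau$ and all $\hat r$ are total, and for each rule the sequent
  \[
    \phi(\bar v) \land \hat r_1(\bar v_1) \equiv u \land \hat r_0(\bar v_0) \equiv w \implies u \equiv w,
  \]
  with $\tau$ in place of $\hat r_1(\bar v_1)$ if $q = 0$.
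  This theory is epic, so its flattening is strong.
  In the lazy evaluation of the flattening, the first round creates the values of $\tau$ and the $\hat r$, and the second round identifies the value of every derivable fact with $\tau$.
  If the program accepts, then the third round derives $\Goal$.
  If it does not, then the characteristic functions again give a model in which $\Goal$ fails.
  Indeed, if $q = 1$ and $\phi(\bar a)$ holds, then by symmetry $r_1(\bar a_1)$ is derivable if and only if $r_0(\bar a_0)$ is.
\end{proof}

\section{Constraint Satisfaction}
\label{sec:csp}

We turn to unbounded time.
Fix an input $B$, the \emph{template}, and let $Q_B$ be the class of inputs that have no morphism to $B$.
We bound the time needed for $Q_B$ on each instance separately.

Recall that a \emph{tree decomposition} of a structure $Z$ is a tree of subsets, called bags, such that every tuple of a relation lies in a bag and the bags containing any given element form a non-empty subtree.
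The \emph{treedepth} of $Z$ is the least height, counted in vertices, of a rooted forest on the elements of $Z$ such that every tuple of a relation lies on a branch.

\begin{definition}
  An \emph{obstruction} for $X \in Q_B$ is a morphism $Z \to X$ with $Z \in Q_B$.
  We denote by $\tw(X)$ the least $w$ such that, for some obstruction, $Z$ has a tree decomposition with at most $w$ elements in each bag.
  We denote by $\td(X)$ the least treedepth of $Z$ over all obstructions.
\end{definition}

Thus $\tw(X) - 1$ is the least treewidth of an obstruction.
Both parameters are at most the number of elements of $X$.

\subsection{Lower Bounds}

\begin{theorem}
  \label{thm:lower}
  For every PHL theory $T$ that defines $Q_B$ there is a constant $c$ such that, for all $X \in Q_B$,
  \[
    \log \tw(X) \leq c \cdot \tm_T(X).
  \]
  If $T$ is an RHL theory and $X$ has $n$ elements, then furthermore
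  \[
    \log \td(X) \leq c \cdot \tm_T(X) + \log \log 2n.
  \]
\end{theorem}
\begin{proof}
  We unfold derivations as in \citet{feder-vardi}.
  Suppose that a Datalog program with at most $m$ variables per rule accepts $X$, and that it accepts only members of $Q_B$.
  For each rule instance in a derivation tree of $\Goal$, take a copy of the at most $m$ elements that it mentions, together with the input facts that it uses.
  Glue the copies for a child and its parent along the elements of the fact derived by the child.
  The resulting structure $Z$ maps to $X$, and the copies are the bags of a tree decomposition.
  (If $Z$ is empty, add an isolated element.)
  The same derivation is valid over $Z$, so $Z \in Q_B$.

  Let $k = \tm_T(X)$.
  Since $X \in Q^k \subseteq Q_B$, Proposition~\ref{prop:translation}.\ref{itm:datalog} gives $\tw(X) \leq 2^{O(k)}$.

  If $T$ is an RHL theory, use instead the program of a network for $Q^k$ of width $m = 2^{O(k)}$.
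  A shortest path from source to sink yields a derivation without branching that has $L \leq (2n)^m$ steps.
  The bags of $Z$ then form a path.
  Place the elements of the middle bag in a chain at the top of a forest, and continue below it with the remaining elements of the two halves.
  This shows that $\td(X) \leq m (\log L + 1) \leq 2 m^2 \log 2n$.
\end{proof}

\subsection{The Boolean Theory}

\begin{definition}
  The \emph{Boolean theory} $T_B$ has a second sort with function symbols $0, 1, \sqcap, \sqcup, \neg$, and for each $b \in B$ a function symbol $e_b$ from the input sort to the second sort.
  Its sequents assert that all functions are total, that the second sort is a Boolean algebra, and the following:
  \begin{align*}
    x \dn & \implies \textstyle\bigsqcup_{b \in B} e_b(x) \equiv 1 \\
    x \dn & \implies e_b(x) \sqcap e_{b'}(x) \equiv 0 && \text{for } b \neq b' \\
    r(x_1, \dots, x_q) & \implies e_{b_1}(x_1) \sqcap \dots \sqcap e_{b_q}(x_q) \equiv 0 && \text{for } r \in \sigma, \ \bar b \notin r_B \\
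    0 \equiv 1 & \implies \Goal.
  \end{align*}
\end{definition}

This is an epic PHL theory.
A morphism $h : X \to B$ expands $X$ to a model with Boolean algebra $\{0, 1\}$, in which $e_b(x) = 1$ if and only if $h(x) = b$, and in which $\Goal$ fails.
Together with the next theorem, this shows that $T_B$ and $\Flat(T_B)$ define $Q_B$.

\begin{theorem}
  \label{thm:upper}
  There is a constant $c$, depending only on $B$, such that for all $X \in Q_B$,
  \[
    \tm_{T_B}(X) \leq c \log \tw(X) + c
    \quad \text{and} \quad
    \tm_{\Flat(T_B)}(X) \leq c \log \td(X) + c.
  \]
\end{theorem}
\begin{proof}
  Let $X = Y_0 \to Y_1 \to \cdots$ be an evaluation of either theory.
  An \emph{expression} is a term built by $\sqcap$ and $\sqcup$ from $0$, $1$ and the $e_b(x)$ with $x \in X$.
  By totality, we can choose for every expression $t$ of depth $j$ an element $|t| \in Y_{j + 1}$ that is a value of its outermost symbol at the elements chosen for its arguments.
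  We denote the images of $|t|$ in later stages by $|t|$ as well.
  At a given stage, $s = t$ means $|s| = |t|$, and $s \leq t$ means that $(|s|, |t|, |s|)$ lies in the graph of $\sqcap$.

  Consider a fixed implication between such statements that is valid in all models.
  By Proposition~\ref{prop:derived}, it is applied to all of its instances at once within $O(1)$ rounds, provided that the expressions involved have their elements.
  For example, the rule that $s \leq u$ and $t \leq u$ imply $s \sqcup t \leq u$ is the valid sequent
  \[
    {\sqcap}(s, u, s) \land {\sqcap}(t, u, t) \land {\sqcup}(s, t, z) \implies {\sqcap}(z, u, z),
  \]
  written with graphs.
  We use only finitely many such implications.

  Meets and joins of finite sets of expressions are formed as balanced terms, with $1$ and $0$ for the empty set.
  By induction on these terms, each of the following steps and its dual takes $O(\log 2N)$ rounds for a meet of at most $N$ expressions:
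  \begin{enumerate}
    \item[(i)] deriving that the meet is below each of its members;
    \item[(ii)] deriving that $u$ is below the meet, once $u$ is below each member.
  \end{enumerate}

  Let $w \geq 1$.
  For a partial map $p$ from $X$ to $B$ whose domain has size $|p| \leq w$, let $m_p$ be the meet of the $e_{p(x)}(x)$.
  Call $p$ \emph{violating} if it sends a tuple of some $r_X$ to a tuple outside $r_B$.
  After $O(\log 2w)$ rounds, the following holds for all such $p$:
  \begin{enumerate}
    \item[(a)] $m_p \leq m_{p'}$ if $p'$ is a restriction of $p$.
    \item[(b)] $m_p \leq 0$ if $p$ is violating.
    \item[(c)] $m_p \leq \bigsqcup_b m_{p[x \mapsto b]}$ if $|p| < w$ and $p(x)$ is undefined.
  \end{enumerate}
  Here (a) follows from (i) and (ii), and (b) follows from (i) and the third displayed axiom of $T_B$.
  For (c), steps (i) and (ii) give $m_p \sqcap e_b(x) \leq m_{p[x \mapsto b]}$.
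  In a model, $u \sqcap e_b(x) \leq v_b$ for all $b$ implies $u \leq \bigsqcup_b v_b$.

  \emph{The theory $T_B$.}
  Let $w = \tw(X)$, and consider a stage $O(\log 2w)$ at which we have (a)--(c), $0 \sqcup 0 = 0$, and $m_p \sqcap 0 = 0$ for all $p$.
  At this stage $\sqcap$ and $\sqcup$ are partial functions.
  Hence $m_p \leq 0$ implies $m_p = 0$, and a join of expressions equal to $0$ is equal to $0$, without any further rounds.
  Let $P$ be the set of $p$ with $m_p \neq 0$.
  By (a)--(c), $P$ is closed under restriction, contains no violating map, and contains an extension of each member with $|p| < w$ to any given element.

  Suppose that $P$ contains the empty map.
  Let $h : Z \to X$ be an obstruction with bags of size at most $w$.
  Proceeding from a root, choose for each bag $\beta$ a map $p_\beta \in P$ with domain $h(\beta)$ that agrees on $h(\beta \cap \beta')$ with the map chosen for the parent $\beta'$.
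  The maps $p_\beta h$ on the bags glue to a morphism $Z \to B$, which is impossible.
  Thus $1 = m_\emptyset = 0$, and the next round derives $\Goal$.

  \emph{The theory $\Flat(T_B)$.}
  Let $w = \td(X)$, and let $h : Z \to X$ be an obstruction with a forest of height $w$.
  We first construct a decision tree of depth at most $w$.
  Its nodes are partial maps, its root is the empty map, its leaves are violating, and the children of an inner node $p$ are the $p[x \mapsto b]$, $b \in B$, for some $x$.

  We maintain an element $z \in Z$ such that the domain of $p$ is the image of the proper ancestors of $z$, and such that the map $p h$ on these ancestors does not extend to a morphism on the ancestors together with the subtree at $z$.
  Initially, $z$ is the root of a tree of the forest that does not map to $B$.
  We branch on $h(z)$, unless $p$ is already defined there.
  If a resulting map is not violating, then the invariant holds for it at some child of $z$, because every tuple of $Z$ lies on a branch.
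  This completes the construction.

  Now traverse the decision tree.
  Let $A_0 = \{\emptyset\}$, and obtain $A_{i + 1}$ from $A_i$ by replacing a deepest member by its children, if it has any, and deleting it otherwise.
  This ends with an empty set $A_L$.
  Each $A_i$ has at most $|B|$ members of each depth, so at most $w |B| + 1$ members in total.
  Let $t_i$ be the join of the $m_p$ with $p \in A_i$.
  It has depth $O(\log 2w)$.

  By (b), (c) and the duals of (i) and (ii), we obtain $m_p \leq t_{i + 1}$ for all $p \in A_i$.
  By (a) and the dual of (i), we obtain $m_p \leq t_i$ for all $p \in A_{i + 1}$.
  The dual of (ii) and antisymmetry then give $t_i = t_{i + 1}$.
  All of this happens for all $i$ simultaneously, within $O(\log 2w)$ rounds.
  At that stage $1 = t_0 = t_L = 0$, and the next round derives $\Goal$.
\end{proof}

\subsection{Optimality}

For PHL, Theorems~\ref{thm:lower} and \ref{thm:upper} agree up to a constant factor.
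For RHL they differ by an additive $O(\log \log n)$, and this term cannot be dropped from the lower bound:
Undirected reachability has bounded time, but on a path with $n$ vertices its obstructions have treedepth at least $\log n$.
We show that the Boolean theory is optimal in this range too, provided that the competing theory has a suitable finite model.
The argument is modelled on the mutual simulation of Frege systems \citep{cook-reckhow}, and uses Boolean powers \citep[IV.5]{burris}.

\begin{theorem}
  \label{thm:optimal}
  Let $T$ be a PHL theory that defines $Q_B$.
  Suppose that $B$ maps to a finite model $M$ of $T$ in which $\Goal$ fails, as is the case if the lazy evaluation of $T$ on $B$ terminates.
  Then there is a constant $c$ such that $\tm_{T_B}(X) \leq c \cdot \tm_T(X)$ for all $X \in Q_B$.
  If $T$ is an RHL theory, then also $\tm_{\Flat(T_B)}(X) \leq c \cdot \tm_T(X)$.
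\end{theorem}
\begin{proof}
  The first inequality follows from Theorems~\ref{thm:lower} and \ref{thm:upper}, even without $M$.
  Let $T$ be an RHL theory.

  To a relational structure $Y$ for $\Flat(T_B)$ we associate a structure $U(Y)$ for the signature of $T$.
  Its elements of sort $s$ are the tuples $(y_a)_{a \in M_s}$ of the Boolean sort of $Y$ that satisfy
  \[
    \textstyle\bigsqcup_a y_a \equiv 1 \; \land \; \bigwedge_{a \neq a'} y_a \sqcap y_{a'} \equiv 0.
  \]
  The relation $r$ holds of $\bar y^1, \dots, \bar y^q$ if $y^1_{a_1} \sqcap \dots \sqcap y^q_{a_q} \equiv 0$ for all $\bar a \notin r_M$.
  Here formulas are flattened, and the variables for subterms are quantified existentially.
  Morphisms preserve such formulas, so $U$ is a functor.
  Since $\Goal$ fails in $M$, it holds in $U(Y)$ if and only if $1 \equiv 0$ holds in $Y$.

  Suppose that $Y$ is a model.
  The coordinates of finitely many elements of $U(Y)$ generate a finite Boolean subalgebra, with $N \geq 0$ atoms, say.
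  The elements with coordinates in this subalgebra induce a substructure isomorphic to $M^N$.
  Products of models are models, so $U(Y)$ is a model of $T$.

  For a sequent of $T$, the statement that $U(Y)$ satisfies it is itself an RHL sequent about $Y$, and we have just seen that it holds in all models of $\Flat(T_B)$.
  Let $X = Y_0 \to Y_1 \to \cdots$ be an evaluation of $\Flat(T_B)$.
  By Proposition~\ref{prop:derived}, there is a constant $c$ such that each $U(Y_j) \to U(Y_{j + c})$ resolves all matches of $T$.

  Let $\iota : B \to M$ be the given morphism.
  In every model, each $x$ of the input sort determines an element of $U(Y)$ with coordinates $y_a = \bigsqcup_{\iota(b) = a} e_b(x)$, and this assignment preserves the relations in $\sigma$.
  Applying Proposition~\ref{prop:derived} to these two statements in turn, and enlarging $c$, we obtain a morphism $X \to U(Y_{2c})$.
  By Proposition~\ref{prop:comparison}, the stage $X_k$ of an evaluation of $T$ maps to $U(Y_{(k + 2) c})$.
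  Hence $\tm_{\Flat(T_B)}(X) \leq (\tm_T(X) + 2) c + 1$.
\end{proof}

\section{Reachability}
\label{sec:reachability}

In this section, we return to the examples from the introduction.
The inputs have unary relations $\p{Src}$ and $\p{Tgt}$.
\emph{Directed} and \emph{undirected reachability} ask for a directed or undirected walk from $\p{Src}$ to $\p{Tgt}$ along a binary relation $E$.
\emph{Horn unsatisfiability} asks whether $\p{Tgt}$ meets the closure of $\p{Src}$ under a ternary relation $H$, where $H(x, y, z)$ generates $z$ from $x$ and $y$.
These are Datalog queries.
They have the form $Q_B$ for $B = \{0, 1\}$ with $\p{Src} = \{1\}$ and $\p{Tgt} = \{0\}$, where the remaining relation is $x \leq y$, $x = y$ and $\min(x, y) \leq z$, respectively.

\subsection{Tight Bounds}

A \emph{monotone switching network} is an undirected multigraph with two distinguished nodes, whose edges are labelled by Boolean variables.
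It accepts an assignment if the true edges connect the distinguished nodes.
We use two published results.
\begin{itemize}
  \item
    Every monotone switching network that decides directed reachability from $s$ to $t$ in graphs with $n$ further vertices has at least $\frac{1}{2} n^{(\log n) / 16 - 3/4}$ nodes \citep[Theorem 1.13]{potechin}.
  \item
    The function $\p{GEN}$, which decides whether a given set of triples over $\{1, \dots, n\}$ generates $n$ from $1$, requires monotone circuits of depth $n^{\Omega(1)}$ when gates have fan-in two \citep{raz-mckenzie}.
\end{itemize}
Consider one of our networks without parameters, of width $m$.
Fix a carrier with $n$ elements, and replace each possible input fact by a Boolean variable or a constant.
After contracting the edges that are always present and deleting those that never are, we obtain a monotone switching network with at most $(2n)^m$ nodes.

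\begin{theorem}
  \label{thm:reachability}
  Each of the following bounds holds as a lower bound on $\tm_T(n)$ for every theory $T$ of the given kind that defines the query, and as an upper bound for some strong theory of that kind.
  \begin{enumerate}
    \item
      \label{itm:loglog}
      Directed reachability takes time $\Theta(\log \log n)$ in RHL.
    \item
      \label{itm:log}
      Directed reachability takes time $\Theta(\log n)$ in surjective RHL.
      Directed and undirected reachability take time $\Theta(\log n)$ in equality-free RHL.
    \item
      \label{itm:horn}
      Horn unsatisfiability takes time $\Theta(\log n)$ in RHL.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Let $k = \tm_T(n)$, so that $Q^k$ and $Q_T$ agree on inputs with $n$ elements.
  Let $m$ be the width of the network given by Proposition~\ref{prop:translation}.\ref{itm:network}.

  \ref{itm:loglog}.
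  Potechin's bound gives $(2n)^m \geq n^{\Omega(\log n)}$, so $m = \Omega(\log n)$.
  As $m \leq 2^{ck}$, we have $k = \Omega(\log \log n)$.
  Conversely, a shortest path from $\p{Src}$ to $\p{Tgt}$ is an obstruction of treedepth at most $\log n + 1$, and we apply Theorem~\ref{thm:upper}.

  \ref{itm:log}.
  If $T$ is surjective, then $m \leq ck$, and $m = \Omega(\log n)$ as before.
  If $T$ is equality-free, apply Proposition~\ref{prop:translation}.\ref{itm:small} to a path with $n$ vertices from $\p{Src}$ to $\p{Tgt}$.
  None of its proper induced substructures satisfies the query, so $n \leq 2^{ck}$.
  The upper bounds follow from the transitivity rule, together with symmetry in the undirected case.

  \ref{itm:horn}.
  By repeated squaring of its adjacency matrix, the switching network yields a monotone circuit for $\p{GEN}$ of depth $O(m^2 \log^2 n)$.
  Thus $m = n^{\Omega(1)}$ and $k = \Omega(\log n)$.
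  The upper bound follows from Theorem~\ref{thm:upper} and $\td(X) \leq n$.
\end{proof}

The remaining entries of the table in the introduction follow from Theorem~\ref{thm:bounded}, since undirected reachability is a symmetric Datalog query.

\subsection{Termination}

So far we have counted the rounds until $\Goal$ appears, and allowed evaluation to continue long after that.
If evaluation is to stop within $O(\log \log n)$ rounds, then the theory has to find out how deep its terms need to be, and it has only $O(\log \log n)$ rounds to do so.
We show that this is possible for cycle detection.
The theory measures the length of walks by solving reachability in the product of the input with a binary counter, and it builds deeper terms only after the counter has reached its maximum.

\begin{theorem}
  \label{thm:termination}
  There is a strong RHL theory that defines the class of directed graphs with a cycle, and whose lazy evaluation terminates with the free model after $O(\log \log n)$ rounds on every directed graph with $n$ vertices.
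  Every RHL theory $T$ that defines this class has $\tm_T(n) = \Omega(\log \log n)$.
\end{theorem}
\begin{proof}
  For the lower bound, let $G$ be a graph on a set $V$ of $n$ vertices that includes $s$ and $t$.
  Form a graph on $V \times \{1, \dots, n\}$ with an edge from $(t, n)$ to $(s, 1)$, and an edge from $(u, i)$ to $(v, i + 1)$ whenever $u = v$ or $(u, v)$ is an edge of $G$.
  It has a cycle if and only if $t$ is reachable from $s$ in $G$.
  Each of its possible edges is a constant or an edge variable of $G$.
  As before, $(2 n^2)^m \geq n^{\Omega(\log n)}$ for $m = 2^{c \cdot \tm_T(n^2)}$, and the bound follows because $\tm_T$ is monotone in $n$.

  \emph{The theory.}
  We use a single sort.
  There are graph relations for constants $o, 0, 1$, unary functions $\p{s}$ and $\p{cl}$, and binary functions $c \cdot d$, $\p{nd}(u, c)$ and $\langle w, w' \rangle$.
  For each such $f$ the theory contains the functionality axiom, a \emph{request} relation $\p{Req}_f$, and the sequent
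  \[
    \p{Req}_f(\bar x) \implies f(\bar x, y).
  \]
  In the rules below, terms in premises are flattened.
  A rule $\mathcal{F} \implies \mathcal{G}$ whose conclusion contains a term $f(\bar x)$, with variables $\bar x$, abbreviates the rules $\mathcal{F} \implies \p{Req}_f(\bar x)$ and $\mathcal{F} \land f(\bar x, y) \implies \mathcal{G}'$, where $\mathcal{G}'$ has a new variable $y$ in place of $f(\bar x)$.
  This expansion is repeated until no composite terms remain.
  The resulting sequents are surjective, and the witnesses for requests are unique by functionality, so the theory is strong.

  The first rules generate \emph{levels} $\p{s}^i(o)$, which we identify with numbers $i$.
  \begin{align}
    & \implies \p{Dbl}(o, o) \tag{L1} \\
    & \p{Dbl}(i, j) \implies \p{Next}(j, \p{s}(j)) \land \p{Next}(\p{s}(j), \p{s}(\p{s}(j))) \tag{L2} \\
    & \p{Dbl}(i, j) \land \p{Long}(i) \implies \p{Dbl}(\p{s}(i), \p{s}(\p{s}(j))) \tag{L3}
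  \end{align}
  The next rules generate at level $i$ the \emph{counters} with $2^i$ bits, their least and greatest value, and their successor relation.
  Here $P$ ranges over $\p{Num}$, $\p{Min}$ and $\p{Max}$.
  \begin{align}
    & \implies \p{Num}(o, 0) \land \p{Num}(o, 1) \land \p{Min}(o, 0) \land \p{Max}(o, 1) \land \p{Suc}(o, 0, 1) \tag{C1} \\
    & \p{Next}(i, i') \land P(i, c) \land P(i, d) \implies P(i', c \cdot d) \tag{C2} \\
    & \p{Next}(i, i') \land \p{Num}(i, c) \land \p{Suc}(i, d, d') \implies \p{Suc}(i', c \cdot d, c \cdot d') \tag{C3} \\
    & \p{Next}(i, i') \land \p{Suc}(i, c, c') \land \p{Max}(i, d) \land \p{Min}(i, d') \notag \\
    & \qquad \implies \p{Suc}(i', c \cdot d, c' \cdot d') \tag{C4}
  \end{align}
  The graph $\p{Arc}$ is the disjoint union of the input and its products with the counters.
  \begin{align}
    & E(u, v) \implies \p{Arc}(u, v) \tag{A1} \\
    & E(u, v) \land \p{Suc}(i, c, c') \implies \p{Arc}(\p{nd}(u, c), \p{nd}(v, c')) \tag{A2}
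  \end{align}
  A \emph{node} is an endpoint of an arc.
  At level $j$ we generate all \emph{tuples} of $2^j$ nodes.
  The fact $\p{Cov}(w, u)$ says that the entries of $w$ cover those of $u$, and $\p{Rep}(x, w)$ says that all entries of $w$ are $x$.
  \begin{align}
    & \p{Arc}(x, y) \implies \p{Tup}(o, x) \land \p{Tup}(o, y) \land \p{Cov}(x, y) \tag{T1} \\
    & \p{Tup}(o, x) \implies \p{Cov}(x, x) \land \p{Rep}(x, x) \tag{T2} \\
    & \p{Next}(j, j') \land \p{Tup}(j, w) \land \p{Tup}(j, w') \implies \p{Tup}(j', \langle w, w' \rangle) \tag{T3} \\
    & \langle w_1, w_2 \rangle \equiv z \land \p{Cov}(w_a, u) \implies \p{Cov}(z, u) \qquad (a = 1, 2) \tag{T4} \\
    & \langle w_1, w_2 \rangle \equiv z \land \p{Cov}(u, w_1) \land \p{Cov}(u, w_2) \implies \p{Cov}(u, z) \tag{T5} \\
    & \langle w, w \rangle \equiv z \land \p{Rep}(x, w) \implies \p{Rep}(x, z) \tag{T6}
  \end{align}
  Finally, we equate the classes of adjacent tuples and read off the results.
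  \begin{align}
    & \p{Cov}(w, u) \land \p{Cov}(u, w) \implies \p{cl}(w) \equiv \p{cl}(u) \tag{R1} \\
    & \p{Rep}(x, w) \land \p{cl}(w) \equiv \p{cl}(u) \land \p{Cov}(u, y) \land \p{Tup}(o, y) \implies \p{Reach}(x, y) \tag{R2} \\
    & \p{Reach}(\p{nd}(u, c), \p{nd}(v, d)) \land \p{Min}(i, c) \land \p{Max}(i, d) \implies \p{Long}(i) \tag{R3} \\
    & \p{Reach}(u, v) \land E(v, u) \implies \Goal \tag{R4} \\
    & \Goal \land x \dn \land y \dn \implies x \equiv y \land \textstyle\bigwedge_r r(x, \dots, x) \tag{F}
  \end{align}
  In (F), $r$ ranges over all relation symbols, including graphs and requests.

  \emph{Soundness.}
  Consider the lazy evaluation on a graph $X$, up to the first stage that contains $\Goal$.
  A request is a single match, so its value is created exactly once.
  Only values of $\p{cl}$ are identified, and these occur in no other position of any relation.
  All other elements are therefore distinct terms over the vertices of $X$, and the functionality axioms remain satisfied.

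  The same nodes are reachable from tuples that cover each other, and hence from tuples with the same value of $\p{cl}$.
  Thus $\p{Reach}(x, y)$ implies that there is a walk from $x$ to $y$ in $\p{Arc}$, possibly of length zero.
  Consequently $\p{Long}(i)$ implies that $X$ has a walk with $2^{2^i}$ vertices, and $\Goal$ implies that $X$ has a cycle.
  The only facts about $\p{Dbl}$ are of the form $\p{Dbl}(i, 2i)$, and this fact requires $\p{Long}(0), \dots, \p{Long}(i - 1)$.

  \emph{Progress.}
  Suppose that $\p{Dbl}(0, 0), \dots, \p{Dbl}(i, 2i)$ have been derived.
  We claim that, unless $\Goal$ appears first, everything that follows from these facts and $X$ without (L3) and (F) is derived within $O(i + 1)$ further rounds.
  Indeed, the levels involved are $0, \dots, 2i + 2$, so all terms involved have depth $O(i + 1)$.
  Each rule takes $O(1)$ rounds.
  Apart from (C2)--(C4) and (T3)--(T6), every rule uses only the conclusions of earlier rules in the list.
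  Each recursive step in (C2)--(C4) and (T3)--(T6) increases either the level or the total depth of the arguments, so these recursions have height $O(i + 1)$.
  This proves the claim.

  Let $\ell \leq 2i$.
  Every non-empty set of at most $2^\ell + 2$ nodes is the set of entries of a tuple at level $\ell + 2$.
  By Proposition~\ref{prop:bennett} and (R1), (R2), the facts in the claim include $\p{Reach}(x, y)$ for all nodes $x, y$ joined by a walk of length at most $2^{2^\ell}$.
  They therefore include $\p{Long}(\ell)$ if $X$ has a walk with $2^{2^\ell}$ vertices.

  Let $i < i' \leq 2i + 1$, and suppose that $X$ has such walks for all $\ell < i'$.
  Then (L3) leads from $\p{Dbl}(i, 2i)$ to $\p{Dbl}(i', 2i')$ within $O(i + 1)$ rounds.
  Summing a geometric series, we see that any $\p{Dbl}(I, 2I)$ is derived within $O(I + 1)$ rounds from the start, provided that $X$ has these walks for all $\ell < I$ and $\Goal$ does not appear first.

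  \emph{Acyclic inputs.}
  Let $I$ be least such that $X$ has no walk with $2^{2^I}$ vertices.
  Then $I \leq \log \log 2n + 1$.
  The fact $\p{Dbl}(I, 2I)$ appears within $O(I + 1)$ rounds, while $\p{Long}(I)$ and $\Goal$ never appear.
  Thus (L3) contributes nothing further, and (F) has no matches.
  By the claim, evaluation terminates after another $O(I + 1)$ rounds.

  \emph{Cyclic inputs.}
  Now $X$ has walks of all lengths, and an edge $(v, u)$ together with a walk of length less than $n$ from $u$ to $v$.
  Taking $I = \lceil \log \log 2n \rceil$, we find that $\Goal$ holds at a stage $X_k$ with $k = O(I + 1)$.
  By (F), the next round sends all elements of $X_k$ to one element $*$, on which every relation holds.
  The other elements of $X_{k + 1}$ were created in this round, so they occur in no request.
  All requests in $X_{k + 1}$ thus have $*$ as their only argument, if any, and are satisfied.
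  The following round therefore creates no elements, and by (F) it yields the one-element structure in which all relations hold.
  This is a model.

  In both cases the final stage is the free model, because the theory is strong.
\end{proof}

\begin{remark}
  On a cyclic input the counters always reach their maximum, and the theory stops only because such an input is positive and may be collapsed.
  A negative instance of directed reachability can contain cycles.
  We do not know whether some RHL theory for directed reachability terminates in $o(\log n)$ rounds on all inputs.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Bennett(1989)]{bennett}
C.~H. Bennett.
Time/space trade-offs for reversible computation.
\emph{SIAM Journal on Computing}, 18(4), 1989.

\bibitem[Berkholz(2014)]{berkholz}
C.~Berkholz.
The propagation depth of local consistency.
In \emph{CP}, 2014. arXiv:1406.4679.

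\bibitem[Bidlingmaier(2023a)]{semantics}
M.~E. Bidlingmaier.
Algebraic semantics of Datalog with equality.
arXiv preprint, February 2023.

\bibitem[Bidlingmaier(2023b)]{algorithm}
M.~E. Bidlingmaier.
An evaluation algorithm for Datalog with equality.
arXiv:2302.05792, 2023.

\bibitem[Burris and Sankappanavar(1981)]{burris}
S.~Burris and H.~P. Sankappanavar.
\emph{A Course in Universal Algebra}.
Springer, 1981.

\bibitem[Cook and Reckhow(1979)]{cook-reckhow}
S.~A. Cook and R.~A. Reckhow.
The relative efficiency of propositional proof systems.
\emph{Journal of Symbolic Logic}, 44(1), 1979.

\bibitem[Dalmau and Larose(2008)]{dalmau-larose}
V.~Dalmau and B.~Larose.
Maltsev + Datalog $\to$ symmetric Datalog.
In \emph{LICS}, 2008.

\bibitem[Dalmau and Opr\v{s}al(2024)]{dalmau-oprsal}
V.~Dalmau and J.~Opr\v{s}al.
Local consistency as a reduction between constraint satisfaction problems.
In \emph{LICS}, 2024. arXiv:2301.05084.

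\bibitem[Egri et~al.(2007)]{elt}
L.~Egri, B.~Larose, and P.~Tesson.
Symmetric Datalog and constraint satisfaction problems in logspace.
In \emph{LICS}, 2007.

\bibitem[Feder and Vardi(1998)]{feder-vardi}
T.~Feder and M.~Y. Vardi.
The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory.
\emph{SIAM Journal on Computing}, 28(1), 1998.

\bibitem[Kanellakis(1988)]{kanellakis}
P.~C. Kanellakis.
Logic programming and parallel complexity.
In \emph{Foundations of Deductive Databases and Logic Programming}. Morgan Kaufmann, 1988.

\bibitem[Kazda(2018)]{kazda}
A.~Kazda.
$n$-permutability and linear Datalog implies symmetric Datalog.
\emph{Logical Methods in Computer Science}, 14(2), 2018. arXiv:1508.05766.

\bibitem[Kozen(1977)]{kozen}
D.~Kozen.
Complexity of finitely presented algebras.
In \emph{STOC}, 1977.

\bibitem[Potechin(2017)]{potechin}
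A.~Potechin.
Bounds on monotone switching networks for directed connectivity.
\emph{Journal of the ACM}, 64(4), 2017. Numbering as in arXiv:0911.0664.

\bibitem[Raz and McKenzie(1999)]{raz-mckenzie}
R.~Raz and P.~McKenzie.
Separation of the monotone NC hierarchy.
\emph{Combinatorica}, 19(3), 1999.

\bibitem[Suciu et~al.(2025)]{eqsat}
D.~Suciu, Y.~R. Wang, and Y.~Zhang.
Semantic foundations of equality saturation.
In \emph{ICDT}, 2025. arXiv:2501.02413.

\end{thebibliography}

\end{document}
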